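\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Prob}{\mathbf{P}}
\DeclareMathOperator{\bin}{Bin}
\newcommand{\C}{\mathcal{C}}
\newcommand{\row}{\mathbf{a}}

\title[A short proof of uniqueness of RSBM communities]{A short proof of the uniqueness of communities in regular stochastic block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the regular stochastic block model there are $k$ communities of size $n$, and each vertex of the $i$-th community has exactly $a_{i,j}$ neighbours in the $j$-th. Karmakar and Podder showed that the communities are asymptotically almost surely unique if the $a_{i,j}$ are large and satisfy certain comparability conditions. We prove this, without the comparability conditions, by one union bound and one inequality for multinomial coefficients. We also give a short proof of their comparison between the model and the uniform random regular graph. A separate argument extends uniqueness to every total degree $d \geqslant 3$.
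\end{abstract}

\maketitle

\section{Introduction}\label{intro}
The subject of this paper is the \emph{regular stochastic block model} (RSBM), a random graph with planted communities. In the classical stochastic block model (introduced in \cite{holland}, surveyed in \cite{abbe}), edges appear independently, with probabilities that depend on the communities of their endpoints. When the average degree is bounded there are isolated vertices, so the communities cannot be read off exactly from the graph. The RSBM prescribes instead the exact number of neighbours that a vertex has in each community (see also the \emph{equitable graphs} of \cite{newman_martin, barucca}). One may then ask whether the planted partition is the only one that meets the prescription.

Brito, Dumitriu, Ganguly, Hoffman and Tran \cite[Theorem 1]{brito} proved that it is, for two communities with large intra-cluster and inter-cluster degrees $d_{1} > d_{2}$. They conjectured that $d_{1} > d_{2} \geqslant 3$ suffices. Karmakar and Podder \cite[Theorem 3.1]{kp} proved uniqueness for $k \geqslant 3$ communities with large degrees, under conditions that compare the intra-cluster degrees with one another and with the inter-cluster degrees.

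These two proofs, the only ones we know, follow the same plan. They fix a candidate cluster, condition on part of the graph, and bound the probability that an inter-cluster bipartite graph supplies exactly the missing degrees. The bound uses Friedman's second eigenvalue theorem \cite{friedman}, a Cheeger inequality, a lemma on balancing degree sequences, and binomial and Poisson approximations. Three ranges for the overlap between the candidate and a true cluster are treated separately, and in \cite{kp} there is a further division into three cases. For uniform random regular graphs of large degree, Isaev, Makai, McKay, Pra{\l}at, Tan and Zhukovskii \cite{isaev} have recently excluded all non-trivial equitable partitions, also by combining expansion with anti-concentration of degrees.

We now describe what is new here and how the paper is arranged. The notation, the model and the configuration model are set out in \S\ref{notation}--\S\ref{config}. In \S\ref{sec:measure} we reprove \cite[Theorem 2.1]{kp}, which says that the RSBM is asymptotically singular to the uniform random regular graph.

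The new proof of the uniqueness theorem is \S\ref{sec:unique}, and it depends only on \S\ref{notation}--\S\ref{config}. We keep the conditioning and the union bound of \cite{brito, kp}, and make two changes. First, we test a whole candidate partition, at \emph{every} vertex of a true cluster. The totals of the missing degrees are then known exactly, so no expansion estimate is needed. Second, we measure both the number of candidates and their probability by the same entropy. One inequality, Lemma~\ref{multinomial}, then covers all overlaps at once, down to a single misplaced vertex. The intra-cluster degrees never enter, which is why the comparability conditions disappear.

Finally, \S\ref{sec:small} is a supplement, not needed for either theorem of \cite{kp}. By a somewhat longer argument it removes the assumption of large degrees, and so proves the conjecture of \cite{brito}. The method of \S\ref{sec:measure} and of Lemma~\ref{near} is that of Backhausz and Szegedy \cite[\S 4]{bs}: compare the entropies of a star and of an edge, and use that the colour of one leaf is determined by the rest of the star. Theorem~\ref{main_1} is in substance a case of their result on coverings of weighted graphs. Related counts appear in \cite{bgh} for random lifts, and in \cite{huang, meszaros} for null vectors of adjacency matrices.

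\subsection{Notations}\label{notation}
We write $[k] = \{1, \ldots, k\}$, and a.a.s.\ means with probability tending to $1$ as $n \rightarrow \infty$. Logarithms are natural. The entropy $H(p) = -\sum_{c} p_{c} \log p_{c}$ of a probability vector on $r$ points is continuous, concave and at most $\log r$. It vanishes exactly at the point masses.

Let $x = (x_{1}, \ldots, x_{r})$ be a vector of non-negative integers with sum $N \geqslant 1$. A word has \emph{content} $x$ if each letter $c$ occurs in it $x_{c}$ times. The number of such words is $M(x) = N!/(x_{1}! \cdots x_{r}!)$. Thus $M(x) e^{-N H(x/N)}$ is the probability that $N$ independent letters with law $x/N$ form a word of content $x$. We use the standard bounds \cite[Theorem 11.1.3]{cover}
\begin{equation}\label{types}
(N+1)^{-r} e^{N H(x/N)} \leqslant M(x) \leqslant e^{N H(x/N)},
\end{equation}
and Stirling's formula $m! = \sqrt{2 \pi m}\, (m/e)^{m} e^{\lambda_{m}}$ for $m \geqslant 1$, in which $\lambda_{m}$ is positive and decreasing \cite{robbins}.

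\subsection{Description of the model}\label{model}
Fix $k \geqslant 2$ and a symmetric $k \times k$ matrix $A = (a_{i,j})$ of positive integers whose rows $\row_{1}, \ldots, \row_{k}$ all have sum $d$. We let $n \rightarrow \infty$ through values for which every $a_{i,i} n$ is even. Implied constants may depend on $A$.

A set $V$ of $kn$ labeled vertices is split uniformly at random into clusters $\C_{1}, \ldots, \C_{k}$ of size $n$. The RSBM is the union of independent uniform graphs: an $a_{i,i}$-regular graph on each $\C_{i}$, and an $a_{i,j}$-regular bipartite graph between $\C_{i}$ and $\C_{j}$ for each $i < j$. When discussing uniqueness we condition on the clusters.

A \emph{colouring} is a map $\tau: V \rightarrow [k]$. It is \emph{valid} if every vertex of colour $b$ has exactly $a_{b,c}$ neighbours of colour $c$, for all $b, c \in [k]$. Equivalently, the $b$-th colour class induces an $a_{b,b}$-regular graph, and distinct classes $b, c$ are joined by an $a_{b,c}$-regular bipartite graph. The clusters are \emph{unique} if every valid colouring with classes of size $n$ has the classes $\C_{1}, \ldots, \C_{k}$, in some order. This is the notion used in \cite[Proposition 3.2]{kp}. It certainly holds if every valid colouring is constant on each cluster.

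\subsection{Configuration model}\label{config}
Give each vertex of $\C_{i}$ a list of $d$ half-edges, the first $a_{i,1}$ aimed at $\C_{1}$, the next $a_{i,2}$ at $\C_{2}$, and so on. For $i < j$, match the half-edges of $\C_{i}$ aimed at $\C_{j}$ to those of $\C_{j}$ aimed at $\C_{i}$ by a uniform bijection. On the half-edges of $\C_{i}$ aimed at $\C_{i}$ take a uniform perfect matching. All these matchings are independent.

The resulting multigraph is simple with probability bounded away from $0$, and conditioned on being simple it is the RSBM (apply \cite{bollobas} to each regular piece and \cite{bender} to each bipartite piece). In the same way, a uniform perfect matching of all $kdn$ half-edges models the uniform $d$-regular graph on $V$. Upper bounds on probabilities therefore pass from the multigraphs to the graphs at the cost of a constant factor. From now on we work with the multigraphs, and count the neighbours of a vertex with multiplicity, one for each of its half-edges.

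\section{Comparison of RSBM with the uniform $d$-regular graph}\label{sec:measure}
Let $\mu^{n}_{A}$ be the law of the RSBM and $\mu^{kn}_{d}$ the uniform law on $d$-regular graphs on $V$. The hypothesis below is automatic for $k \geqslant 3$, the case treated in \cite{kp}.

\begin{theorem}\label{main_1}
If $d \geqslant 3$, the total variation distance between $\mu^{n}_{A}$ and $\mu^{kn}_{d}$ tends to $1$.
\end{theorem}

We first record a standard count. Suppose that each of $N$ half-edges carries a \emph{tag} $(b,c) \in [k]^{2}$, the tag $(b,c)$ being used $N_{b,c} = N \nu(b,c)$ times. A matching \emph{respects} the tags if it always joins a tag $(b,c)$ to a tag $(c,b)$. For a uniform perfect matching, the probability of this is either $0$ or
\begin{equation}\label{tags}
\frac{\prod_{b < c} N_{b,c}! \prod_{b} (N_{b,b} - 1)!!}{(N-1)!!} \leqslant \sqrt{\frac{N}{M(N \nu)}} \leqslant N^{O(1)} e^{-N H(\nu)/2}.
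\end{equation}
Here $(-1)!! = 1$, and we used $m!/m \leqslant ((m-1)!!)^{2} \leqslant m!$ for even $m \geqslant 2$, followed by \eqref{types}.

\begin{proof}[Proof of Theorem~\ref{main_1}]
The RSBM always has a valid colouring with classes of size $n$. We show that a uniform matching of all $kdn$ half-edges a.a.s.\ has none.

Choose a colouring with classes of size $n$. For each vertex of colour $b$, choose a word of content $\row_{b}$ listing the intended colours of its neighbours. There are at most $\prod_{b} (k M(\row_{b}))^{n}$ choices in all. Tag each half-edge with the colour of its vertex and the intended colour at its other end. Then $\nu(b,c) = a_{b,c}/(kd)$, so $H(\nu) = \log k + \frac{1}{k} \sum_{b} H_{b}$, where $H_{b} = H(\row_{b}/d) \leqslant \log k$. By \eqref{tags}, some choice is realized with probability at most $n^{O(1)} \exp(n \sum_{b} \theta_{b})$, where
\[
\theta_{b} = \log M(\row_{b}) - \frac{d}{2} H_{b} - \Big(\frac{d}{2} - 1\Big) \log k \leqslant \log M(\row_{b}) - (d-1) H_{b}.
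\]
Let $Y_{1} \cdots Y_{d}$ be a uniform word of content $\row_{b}$. Each letter has entropy $H_{b}$, and $Y_{d}$ is determined by the other letters. Also $Y_{1}$ and $Y_{2}$ are dependent, because $0 < a_{b,1} < d$. As $d \geqslant 3$, we get $\log M(\row_{b}) = H(Y_{1}, \ldots, Y_{d-1}) < (d-1) H_{b}$. Hence every $\theta_{b}$ is negative.
\end{proof}

\section{Uniqueness of the clusters in RSBM}\label{sec:unique}
This section proves the main theorem in the following form. It contains \cite[Theorem 3.1]{kp}, where all entries of $A$ are taken large and further conditions are imposed on them.

\begin{theorem}\label{main_2}
For every $k \geqslant 2$ there is an $a_{0} = a_{0}(k)$ with the following property. If $a_{i,j} \geqslant a_{0}$ for all $i \neq j$, then with probability $1 - O(n^{-1})$ every valid colouring is constant on each cluster. In particular, the clusters are a.a.s.\ unique.
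\end{theorem}

For a colouring $\tau$, let $p_{j}$ be the vector of proportions of the $k$ colours in $\C_{j}$. Call $(p_{1}, \ldots, p_{k})$ the \emph{profile} of $\tau$, and put $h = h(\tau) = \max_{j} H(p_{j})$. The theorem reduces to an estimate for a single colouring.

\begin{prop}\label{one_colouring}
For every $K > 0$ there is an $a_{0} = a_{0}(k,K)$ such that, if $a_{i,j} \geqslant a_{0}$ for all $i \neq j$, then every fixed colouring $\tau$ satisfies
\[
\Prob[\tau \text{ is valid}] \leqslant (dn+1)^{k} e^{-K n h(\tau)}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{main_2}]
Take $K = k^{2} + 2k + 1$. There are at most $(n+1)^{k^{2}}$ profiles, and by \eqref{types} each belongs to $\prod_{j} M(n p_{j}) \leqslant e^{k n h}$ colourings. If $\tau$ is not constant on $\C_{j}$, then some colour occurs there $m$ times with $0 < m < n$, so
\[
e^{nh} \geqslant M(n p_{j}) \geqslant \binom{n}{m} \geqslant n.
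\]
For such a profile $e^{knh} e^{-Knh} \leqslant n^{k-K}$. By the union bound, the probability that some valid colouring is non-constant on some cluster is at most
\[
(n+1)^{k^{2}} (dn+1)^{k}\, n^{k-K} = O(n^{-1}). \qedhere
\]
\end{proof}

Proposition~\ref{one_colouring} rests on a small improvement of the upper bound in \eqref{types}.

\begin{lemma}\label{multinomial}
For every $k \geqslant 2$ and $K > 0$ there is an $a_{0} \geqslant K$ such that
\[
M(x) \leqslant e^{(a-K) H(x/a)}
\]
whenever $x = (x_{1}, \ldots, x_{k})$ is a vector of non-negative integers with sum $a \geqslant a_{0}$.
\end{lemma}

\begin{proof}
Write $H = H(x/a)$ and $q = M(x) e^{-aH}$; we need $q \leqslant e^{-KH}$. Order the coordinates so that $x_{1} \geqslant x_{2} \geqslant \cdots \geqslant x_{k}$, and put $z = x_{2} \leqslant a/2$. If $z = 0$, then $q = 1$ and $H = 0$, so assume $z \geqslant 1$. Recall that $q$ is the probability that $a$ independent letters with law $x/a$ have content $x$. Looking only at the letter $2$ and using Stirling's formula, we get
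\[
q \leqslant \Prob[\bin(a, z/a) = z] \leqslant \sqrt{\frac{a}{2 \pi z (a-z)}} \leqslant \frac{1}{\sqrt{\pi z}}.
\]
If $z \geqslant k^{2K}$, this gives $q \leqslant k^{-K} \leqslant e^{-KH}$. Otherwise every coordinate of $x/a$ but the first is below $k^{2K}/a$. Entropy is continuous and vanishes at $(1, 0, \ldots, 0)$, so $e^{-KH} \geqslant 1/\sqrt{\pi} \geqslant q$ once $a$ is large in terms of $k$ and $K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{one_colouring}]
Take $a_{0}$ from Lemma~\ref{multinomial}. Choose $j$ with $H(p_{j}) = h$, choose any $i \neq j$, and put $a = a_{i,j}$. Condition on all the matchings except the one between $\C_{i}$ and $\C_{j}$.

Go through the $an$ half-edges of $\C_{i}$ aimed at $\C_{j}$, vertex by vertex, and write down the colour at the other end of each. The result is a uniformly random word of content $a n p_{j}$. It consists of $n$ blocks of length $a$, one for each $v \in \C_{i}$.

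The conditioning fixes the vector $y_{v}$ that counts the colours of the other $d - a$ neighbours of $v$. If $\tau$ is valid, the block of $v$ must therefore have content $x_{v} = \row_{\tau(v)} - y_{v}$, for every $v \in \C_{i}$. This is impossible unless the $x_{v}$ are non-negative and $\sum_{v} x_{v} = a n p_{j}$. In that case $\sum_{v} H(x_{v}/a) \leqslant n H(p_{j}) = nh$ by concavity. By Lemma~\ref{multinomial} and \eqref{types}, the conditional probability that all blocks have the required contents is
\[
\frac{\prod_{v \in \C_{i}} M(x_{v})}{M(a n p_{j})} \leqslant \frac{e^{(a-K) n h}}{(an+1)^{-k} e^{a n h}} \leqslant (dn+1)^{k} e^{-K n h}.
\]
Averaging over the conditioning gives the claim.
\end{proof}

This completes the proof of Theorem~\ref{main_2}.

\section{Uniqueness when the degrees are small}\label{sec:small}
The proof above uses one matching for each colouring. By using all of them we can dispense with large degrees.

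\begin{theorem}\label{main_3}
If $d \geqslant 3$, then a.a.s.\ every valid colouring is constant on each cluster. In particular, the clusters are a.a.s.\ unique.
\end{theorem}

The only model excluded has $k = 2$ and all $a_{i,j} = 1$. Its graph is a union of cycles coloured $1122\,1122 \cdots$, and uniqueness fails because the pattern can be shifted by one step. The theorem follows from two lemmas, of which the second is a standard sparsity estimate.

\begin{lemma}\label{near}
Let $d \geqslant 3$ and $\epsilon > 0$. A.a.s.\ every valid colouring differs in at most $\epsilon n$ vertices from a colouring that is constant on each cluster.
\end{lemma}

\begin{proof}
A \emph{star} is a tuple $(s_{0}, \ldots, s_{d}) \in [k]^{d+1}$ such that $s_{1} \cdots s_{d}$ has content $\row_{s_{0}}$. Let $\rho = (\rho_{1}, \ldots, \rho_{k})$ be a tuple of probability measures on stars. For $(X_{0}, \ldots, X_{d})$ with law $\rho_{i}$, let $p_{i}$ be the law of $X_{0}$. Let $\nu_{i,j}$ be the average of the laws of $(X_{0}, X_{\ell})$ over the $a_{i,j}$ positions $\ell$ aimed at $\C_{j}$. Denote by $\Lambda$ the compact set of those $\rho$ for which $\nu_{i,j}(b,c) = \nu_{j,i}(c,b)$ for all $i, j, b, c$. On $\Lambda$, the marginals of $\nu_{i,j}$ are $p_{i}$ and $p_{j}$.

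A valid colouring assigns a star to each vertex, namely its colour followed by the colours of its neighbours. The empirical laws of these stars in the $k$ clusters form a point $\rho \in \Lambda$, and only $n^{O(1)}$ points can arise. Each comes from at most $\exp(n \sum_{i} H(\rho_{i}))$ assignments of stars to vertices. An assignment tags the $\ell$-th half-edge at a vertex with $(s_{0}, s_{\ell})$, and it is realized only if every matching respects the tags. Between $\C_{i}$ and $\C_{j}$, for $i < j$, this has probability $1/M(a_{i,j} n \nu_{i,j})$. Inside a cluster we use \eqref{tags}. So $\rho$ arises with probability at most $n^{O(1)} e^{n F(\rho)}$, where
\[
F(\rho) = \sum_{i} H(\rho_{i}) - \frac{E}{2}, \qquad E = \sum_{i,j \in [k]} a_{i,j} H(\nu_{i,j}).
\]
Put $S = \sum_{i} H(p_{i})$. It suffices to show that $F < 0$ at every point of $\Lambda$ with $S > 0$. Indeed, the continuous function $F$ is then bounded above by a negative constant on the compact subset where $\sum_{i} (1 - \max_{c} p_{i}(c)) \geqslant \epsilon$, and a union bound gives the lemma.

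In a star, any $s_{\ell}$ with $\ell \geqslant 1$ is determined by the other entries. Hence, under $\rho_{i}$,
\begin{equation}\label{drop}
H(\rho_{i}) - H(p_{i}) = H\big((X_{m})_{m \in [d] \setminus \{\ell\}} \,\big|\, X_{0}\big) \leqslant \sum_{m \in [d] \setminus \{\ell\}} H(X_{m} \mid X_{0})
\end{equation}
for each $\ell \in [d]$. Let $R$ be the sum of $H(X_{m} \mid X_{0})$ over all $m \in [d]$ and all $k$ laws $\rho_{i}$. Concavity of entropy gives $R + dS \leqslant E$, and $H(\nu_{i,j}) \leqslant H(p_{i}) + H(p_{j})$ gives $E \leqslant 2dS$. Averaging \eqref{drop} over $\ell$ and summing over $i$, we obtain
\[
F \leqslant S + \frac{d-1}{d} R - \frac{E}{2} \leqslant \frac{d-2}{2d} (E - 2dS) \leqslant 0.
\]

Suppose that $F = 0$. Then $R = E - dS = dS$, and \eqref{drop} is an equality for all $i$ and $\ell$. As $d \geqslant 3$, the variables $X_{1}, \ldots, X_{d}$ are then pairwise independent given $X_{0}$. For each colour $c$, the sum $\sum_{m \in [d]} \mathbf{1}\{X_{m} = c\} = a_{X_{0},c}$ has conditional variance $0$, so each of its terms has conditional variance $0$. Thus every $X_{m}$ is a function of $X_{0}$, which gives $R = 0$ and hence $S = 0$.
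\end{proof}

\begin{lemma}\label{sparse}
There is a $\delta \in (0,1)$ such that a.a.s.\ every set of $s$ vertices, $1 \leqslant s \leqslant \delta n$, spans fewer than $6s/5$ edges.
\end{lemma}

\begin{proof}
Fix a set of $s \leqslant n/(4d)$ vertices and reveal the partners of its half-edges in turn, skipping those already matched. There are at most $ds$ steps. Given the past, each creates an edge inside the set with probability at most $ds/(n - 2ds) \leqslant 2ds/n$. For $\delta \leqslant 1/(4d)$, the probability of failure is therefore at most
\[
\sum_{1 \leqslant s \leqslant \delta n} \binom{n}{s} 2^{ds} \Big(\frac{2ds}{n}\Big)^{6s/5} \leqslant \sum_{1 \leqslant s \leqslant \delta n} \big(C (s/n)^{1/5}\big)^{s}, \qquad C = e\, 2^{d} (2d)^{6/5}.
\]
If also $C \delta^{1/5} \leqslant 1/2$, this tends to $0$ by dominated convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main_3}]
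Assume the conclusions of both lemmas, with $\epsilon = \delta/(d+1)$. Let $\tau$ be valid, and let $\tau_{0}$ be constant on each cluster, with $T = \{v: \tau(v) \neq \tau_{0}(v)\}$ of size at most $\epsilon n$. Let $U$ be the set of vertices outside $T$ with a neighbour in $T$. Then $|T \cup U| \leqslant \delta n < n$.

Each cluster thus has a vertex outside $T \cup U$, and there $\tau_{0}$ satisfies the validity condition. For $\tau_{0}$ this condition is the same at all vertices of a cluster, so $\tau_{0}$ is valid. At any $u \in U$, the colours of the neighbours under $\tau$ and under $\tau_{0}$ therefore form distinct words of equal content. Such words differ in at least two positions, so $u$ sends at least two edges to $T$.

The number $f$ of edges between $T$ and $U$ hence satisfies $2|U| \leqslant f \leqslant d|T|$. The number of edges spanned by $T \cup U$ is at least
\[
\frac{d|T| + f}{2} \geqslant \frac{2}{5} d|T| + \frac{3}{5} f \geqslant \frac{6}{5} \big(|T| + |U|\big).
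\]
By Lemma~\ref{sparse}, $T$ is empty, that is, $\tau = \tau_{0}$.
\end{proof}

\end{document}
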